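# A short proof of convergence, with a corrected rate, for a game theoretic reinforcement learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Hu, Zhu, Chen and Liu on payoff-based learning in finite games. The theorem asserts that a Markov chain induced by their algorithm converges to the stochastically stable states, and it bounds the rate. We give a short proof of convergence under the original assumptions on the exploration rates. The rate bound is false as stated, and the same proof yields a corrected one. Case studies show that each correction is necessary.

*Key words:* Learning in games; Stochastic stability; Inhomogeneous Markov chains

## 1 Introduction

Learning in games offers a way to coordinate many agents through local decisions. When an agent observes nothing but its own payoffs, it has to experiment, and the long-run outcome is described by stochastic stability (Young, 1993). Marden et al. (2009) analyze payoff-based rules with a fixed exploration rate, and Zhu and Martínez (2013) let the rate vanish. Hu et al. (2016), henceforth HZCL, allow player-dependent rates with irregular deviations and state a convergence rate. We know of no other proof of their theorem.

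The classical approach to chains with vanishing noise combines the contraction coefficient of Dobrushin (1956) with bounded variation of the stationary distributions (Mitra et al., 1986; Anily and Federgruen, 1987). Robles (1998) and Pak (2008) obtain ergodicity of evolutionary models from bounds on path resistances, and Benaïm et al. (2026) obtain rates for occupation measures. Two further ingredients are needed here. The first is a resistance bound matching the slow exploration that HZCL assume. The second is control of deviations that are small only relative to the exploration rates. Relative perturbations are well understood for homogeneous chains (O'Cinneide, 1993; Solan and Vieille, 2003), but time-dependent ones are more delicate (Saloff-Coste and Zúñiga, 2010).

*Contribution:* We supply both ingredients by elementary arguments. Two copies of the $N$-player chain can meet halfway, using at most $N$ explorations each. A single concave function controls the deviations. Inserted into the classical scheme, these facts prove part (P1) of HZCL's Theorem 1 and a corrected part (P2). The only nontrivial result we quote is the Markov chain tree formula. We do not prove the original (P2), because it is false (Section 6). Our theorem concerns the chain and the stable set used in HZCL's proof, as Remark 1 explains.

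## 2 Problem formulation and learning algorithm

This section recalls the model of HZCL.

### 2.1 Game formulation

**Players.** Player $i\in\{1,\dots,N\}$ has a finite action set $\mathcal A_i$. Profiles are written $s=(s_1,\dots,s_N)\in\mathcal S=\prod_i\mathcal A_i$.

**Utility.** Player $i$ has an arbitrary utility function $u_i:\mathcal S\to\mathbb R$. When $s(t)$ is played, it sees only its own action and the noisy reading $u_i(s(t))+w_i(t)$.

### 2.2 Learning algorithm

The first two profiles are drawn uniformly. Afterwards each player $i$ independently *explores* with probability $\tilde\epsilon_i(t)$, drawing a uniform action. Otherwise it repeats whichever of its last two actions had the higher reading, with ties going to the more recent one.

## 3 Analysis

This section defines the chain and states the theorem.

### 3.1 Notations and assumptions

Distributions are row vectors, and $\|\cdot\|$ is the $L^1$-norm. Write $\tilde\epsilon_i(t)=\epsilon_i(t)+e_i(t)$, where $\epsilon_i(t)=\gamma_i\epsilon^c(t)$, $\gamma_i>0$, and $\epsilon_i(t),\tilde\epsilon_i(t)\in(0,1]$. Put
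$$e_r(t)=\frac{\|e(t)\|_\infty^N}{\prod_i\tilde\epsilon_i(t)},\qquad H(t^*,t)=\sum_{\tau=t^*}^{t-1}\prod_{i=1}^N\epsilon_i(\tau)|\mathcal A_i|.$$

**Assumption 1.** For each $i$, the noises $w_i(t)$, $t\ge0$, are i.i.d.

**Assumption 2.** (1) $\epsilon^c(t)$ decreases strictly to $0$. (2) $\sum_t\prod_i\epsilon_i(t)=\sum_t\prod_i\tilde\epsilon_i(t)=\infty$. (3) $e_r(t)\to0$.

**Markov chain.** The state is $z(t)=(s(t),s(t+1))\in\mathcal Z=\mathcal S\times\mathcal S$. Let $n=|\mathcal Z|$, and call the states $(s,s)$ *diagonal*. For independent copies $w,w'$ of $w_i(0)$, let
$$q_i(s,s')=\Pr\{u_i(s')+w'\ge u_i(s)+w\}.$$
Exchanging $w$ and $w'$ gives the only property of the utilities and noises that we need:
$$q_i(s,s')+q_i(s',s)\ge1.\tag{1}$$
A player who does not explore chooses action $a$ with probability
$$b_i(a\mid s,s')=q_i(s,s')\mathbf 1_{\{a=s_i'\}}+(1-q_i(s,s'))\mathbf 1_{\{a=s_i\}}.$$
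For exploration rates $\theta\in[0,1]^N$, define
$$P^\theta\big((s,s'),(s',s'')\big)=\prod_{i=1}^N\Big[(1-\theta_i)\,b_i(s_i''\mid s,s')+\frac{\theta_i}{|\mathcal A_i|}\Big],\tag{2}$$
with all other entries zero. This is HZCL's equation (4), with ties resolved as in the algorithm. Following their time indexing, the chain $\mathcal M$ has laws $\pi(t+1)=\pi(t)P^{\tilde\epsilon(t)}$.

**Stochastically stable states.** For $0<x\le\bar x=1/\|\gamma\|_\infty$, the matrix $P^{x\gamma}$ has a positive square, and hence a unique stationary distribution $\rho^x$. A *$z$-tree* is a spanning tree on $\mathcal Z$ directed towards $z$. Its weight is the product of the entries of $P^{x\gamma}$ along its edges. The *stochastic potential* $\sigma_x(z)$ is the largest weight of a $z$-tree. (HZCL use most likely paths as edges. The maximum is the same, since the union of those paths contains a $z$-tree.) The stochastically stable states are those whose potential has maximal order:
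$$\Lambda^*=\Big\{z:\ \liminf_{x\to0}\ \sigma_x(z)\big/\max_{z'}\sigma_x(z')>0\Big\}.$$

**Remark 1.** At two points HZCL's wording and their proof differ, and we follow the proof.

(i) They describe $\Lambda^*$ as a limit of sets of maximizers of the potential, but their Claim 1 uses the set above, which is Young's. With exact maximizers, (P1) is false (Section 6.2).

(ii) Formula (2) describes the algorithm when there is no noise, or when each comparison uses fresh independent noise. If a noisy reading is stored and used in two comparisons, $z(t)$ need not be Markov, and its law need not approach the limit of $\mathcal M$ (Section 6.3). We make no convergence claim for that process. □

### 3.2 Main analytical result

Lemma 2 below shows that $\pi^*=\lim_{x\to0}\rho^x$ exists. Let $D(t)=\|\pi(t)-\pi^*\|$.

**Theorem 1.** *Under Assumptions 1 and 2, the chain $\mathcal M$ has the following properties.*

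*(P1) $\Pr\{z(t)\in\Lambda^*\}\to1$, and every state in $\Lambda^*$ is diagonal.*

*(P2) There are $t_{\min}$ and $C,c>0$ such that, whenever $t>t^*>t_{\min}$,*
$$D(t)\le C\Big(\|\epsilon(t^*)\|_\infty+\max_{t^*\le\tau<t}e_r(\tau)^{1/N}+\exp\big(-cH(t^*,t)\big)\Big).\tag{3}$$

The proof is in Section 5.

## 4 Discussion

### 4.1 The original inequality

Let $\tilde H$ be $H$ with $\tilde\epsilon$ in place of $\epsilon$. HZCL claim
$$D(t)\le C\Big(\|\epsilon(t^*)\|_\infty+\|\epsilon(t)\|_\infty+e_r(t^*)+\exp(-H(t^*,t))+\exp(-\tilde H(t^*,t))\Big).\tag{4}$$
Their display omits the plus sign after $e_r(t^*)$. Their proof supplies it, and inserting it only weakens the claim.

Inequality (3) drops two terms of (4) and makes three corrections: the constant $c$, the exponent $1/N$, and the maximum over $\tau$. Section 6 shows that (3) becomes false if any one of these is undone.

Two steps of the original proof account for the discrepancy. Its Claims 3 and 4 treat every entry of the one-step matrix as positive, although $(s,s')$ can move only to states $(s',\cdot)$. Its Claim 4 also uses a perturbation of order $\|e\|_\infty$ as though it had order $\|e\|_\infty^N$. Lemmas 1 and 3 below replace these steps. Lemma 2 replaces the original tree surgery, coefficient expansions and sign analysis of derivatives.

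### 4.2 Explicit convergence rate

For the following schedules, the original inequality does hold.

**Corollary 1.** *In Theorem 1, suppose that $\epsilon^c(t)=(t+1)^{-p/N}$ with $0<p<1$, and that $\|e(t)\|_\infty=O(\epsilon^c(t)^2)$. Then $D(t)=O(\|\epsilon(t)\|_\infty)$. In particular, (4) holds.*

Indeed, $e_r(t)^{1/N}=O(\epsilon^c(t))$. With $t^*=\lfloor t/2\rfloor$, the first two terms of (3) are $O(t^{-p/N})$, and $H(t^*,t)$ has order $t^{1-p}$.

## 5 Proofs

We establish three lemmas and then deduce Theorem 1.

### 5.1 Paths of low resistance

The *resistance* of a step $(s,s')\to(s',s'')$ is the number of players with $b_i(s_i''\mid s,s')=0$, that is, the number who must explore. Resistances add along a path. A step is *free* if it has resistance zero, or equivalently if it has positive probability under $P^0$. Diagonal states are absorbing for $P^0$.

**Lemma 1.** *(a) From every state, some path of $N+1$ free steps ends on the diagonal.*

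*(b) From any two states there are paths of length $m=N+5$ to a common state, each of resistance at most $N$.*

**Proof.** (a) Call player $i$ *settled* at $(s,s')$ if $s_i=s_i'$. Free steps keep settled players settled. If an unsettled player has $q_i(s,s')>0$, some free step settles that player. Otherwise $(s,s')\to(s',s)\to(s,s)$ is free, by (1). So the diagonal is reached within $N+1$ steps, and the path can wait there.

(b) By (a), it suffices to join $(s,s)$ and $(s',s')$ in four steps. Let $k=\lfloor N/2\rfloor$. Obtain $r$ from $s$ by copying the first $k$ coordinates of $s'$. Obtain $r'$ from $s'$ by copying the last $k$ coordinates of $s$. The paths
$$(s,s)\to(s,r)\to(r,r),\qquad(s',s')\to(s',r')\to(r',r')$$
each have resistance at most $2k$. If $r=r'$, both paths now wait.

Otherwise $N=2k+1$, and $r,r'$ differ only in coordinate $i=k+1$. By (1) and symmetry, we may assume $q_i(r,r')>0$. Extend the first path by $(r,r)\to(r,r')\to(r',r')$, which has resistance one, and let the second path wait. □

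### 5.2 Stationary distributions without exploration deviations

**Lemma 2.** *The map $x\mapsto\rho^x$ extends to $[0,\bar x]$, and for some $L$,*
$$\|\rho^x-\rho^{x'}\|\le L|x-x'|.\tag{5}$$
*The support of $\pi^*=\rho^0$ is $\Lambda^*$, and it lies on the diagonal.*

**Proof.** The tree formula states that, in a finite irreducible chain, the stationary probability of $z$ is proportional to the sum of the weights of all $z$-trees (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1). Thus $\rho^x(z)$ is a rational function of $x$. It is bounded on $(0,\bar x]$, so it has no pole in $[0,\bar x]$ and is smooth there. This gives (5).

The same formula shows that $\rho^x(z)$ is within constant factors of $\sigma_x(z)/\max_{z'}\sigma_x(z')$. Hence $\pi^*$ has support $\Lambda^*$. Finally, $\pi^*P^0=\pi^*$ by continuity, and the off-diagonal states are transient for $P^0$ by Lemma 1(a). □

### 5.3 Effect of exploration deviations

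The next lemma shows that relative errors do not accumulate over time. Bounding a distribution by a concave function of stationary mass is the method of Lovász and Simonovits (1990), and the level sets are used as in Morris and Peres (2005). Our choice is to put a corner at the mass of every subset. Hendrickx and Tsitsiklis (2013) use decreasing weights for a related purpose in consensus problems.

**Lemma 3.** *Let $P_t,Q_t$, $0\le t<T$, be stochastic matrices on $\mathcal Z$ with $|P_t-Q_t|\le\eta Q_t$ entrywise. Let $\rho_0,\dots,\rho_T$ be distributions with $\rho_tP_t=\rho_t$ for $t<T$. Put $\nu_t=\rho_0Q_0\cdots Q_{t-1}$ and $d_t=\sum_{\tau<t}\|\rho_{\tau+1}-\rho_\tau\|$. Then*
$$\|\nu_T-\rho_T\|\le2^{n+3}\eta+2d_T.$$

**Proof.** We may assume $2^{n+2}\eta\le1$, since the left side is at most $2$. Define on $\mathbb R$
$$F_t(y)=y+4\eta\sum_{B\subseteq\mathcal Z}\min\{y,\rho_t(B)\}.$$
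This function is concave, its slopes lie in $[1,2]$, and its slope drops by at least $4\eta$ at every point $p=\rho_t(A)$, $A\subseteq\mathcal Z$. If $\lambda\in[1,2]$ is the mean of the two one-sided slopes at such a point, then
$$F_t(y)\le F_t(p)+\lambda(y-p)-2\eta|y-p|\quad\text{for all }y.\tag{6}$$
We show by induction that
$$\nu_t(A)\le F_t(\rho_t(A))+d_t\quad\text{for all }A\subseteq\mathcal Z.\tag{7}$$
This suffices, because $F_T(y)\le y+2^{n+2}\eta$ and $\|\nu_T-\rho_T\|=2\max_A(\nu_T(A)-\rho_T(A))$.

The case $t=0$ holds because $\nu_0=\rho_0$. Assume (7) at time $t$, fix $A$, and put
$$p=\rho_t(A),\qquad g(z)=Q_t(z,A),\qquad A_v=\{z:g(z)>v\},\qquad y_v=\rho_t(A_v).$$
Summing the entrywise hypothesis over $A$, and separately over its complement, gives
$$|g(z)-P_t(z,A)|\le\eta\min\{g(z),1-g(z)\}.$$
Now $\int_0^1y_v\,dv=\sum_z\rho_t(z)g(z)$, and $p=\sum_z\rho_t(z)P_t(z,A)$ by stationarity. Also $\min\{g,1-g\}=\int_0^{1/2}\mathbf 1_{A_v}dv-\int_{1/2}^1\mathbf 1_{A_v}dv$. Therefore
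$$\Big|\int_0^1(y_v-p)\,dv\Big|\le\eta\Big(\int_0^{1/2}y_v\,dv-\int_{1/2}^1y_v\,dv\Big)\le\eta\int_0^1|y_v-p|\,dv.\tag{8}$$
Apply (7) to each $A_v$, and then use (6), (8) and $\lambda\le2$:
$$\nu_{t+1}(A)=\int_0^1\nu_t(A_v)\,dv\le d_t+\int_0^1F_t(y_v)\,dv\le d_t+F_t(p).$$
Replacing $\rho_t$ by $\rho_{t+1}$ changes the mass of each set by at most $\frac12\|\rho_{t+1}-\rho_t\|$. Since $1+2^{n+2}\eta\le2$, we get $F_t(p)\le F_{t+1}(\rho_{t+1}(A))+\|\rho_{t+1}-\rho_t\|$. This proves (7) at time $t+1$. □

### 5.4 Proof of Theorem 1

Write $x_t=\epsilon^c(t)$, $P_t=P^{\epsilon(t)}$, $Q_t=P^{\tilde\epsilon(t)}$ and $\rho_t=\rho^{x_t}$. The definition of $e_r$ gives $\|e\|_\infty\le e_r^{1/N}(\|\epsilon\|_\infty+\|e\|_\infty)$. Since $e_r\to0$, eventually $\|e\|_\infty\le2e_r^{1/N}\|\epsilon\|_\infty$. Hence there are $t_{\min}$ and $C_1$ such that, for $t>t_{\min}$ and all $i$,
$$x_t\le1,\qquad\frac{\gamma_ix_t}2\le\tilde\epsilon_i(t)\le\frac12,\qquad\delta_t:=\max_j\frac{|e_j(t)|}{\tilde\epsilon_j(t)}\le C_1e_r(t)^{1/N}\le1.\tag{9}$$
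Fix $t>t^*>t_{\min}$, and restart the chain from equilibrium at time $t^*$:
$$\nu=\rho_{t^*}Q_{t^*}\cdots Q_{t-1}.$$

**Claim 1.** $\|\pi(t)-\nu\|\le6\exp(-cH(t^*,t))$, *with $c>0$ independent of $t^*$ and $t$.*

By (2) and (9), there is a constant $\kappa\in(0,1]$ such that a step of resistance $j$ has $Q_\tau$-probability at least $\kappa x_\tau^j$ for all $\tau>t_{\min}$. By Lemma 1(b), any two rows of $Q_\tau\cdots Q_{\tau+m-1}$ both put mass at least $\alpha=\kappa^mx_{\tau+m}^N$ on some state. Their distance is therefore at most $2(1-\alpha)$.

A difference $\xi$ of two distributions is $\|\xi\|/2$ times a convex combination of differences of point masses. So this block of $m$ steps multiplies $\|\xi\|$ by at most $1-\alpha$, and no stochastic matrix increases $\|\xi\|$. With $J=\lfloor(t-t^*)/m\rfloor$, we obtain
$$\|\pi(t)-\nu\|\le2\exp\Big(-\kappa^m\sum_{j=1}^Jx_{t^*+jm}^N\Big).$$
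Monotonicity gives $\sum_{\tau=t^*}^{t-1}x_\tau^N\le m+m\sum_{j=1}^Jx_{t^*+jm}^N$. The claim follows with $c=\kappa^m/(m\prod_i\gamma_i|\mathcal A_i|)$.

**Claim 2.** $\|\nu-\pi^*\|\le2^{n+N+3}\max_{t^*\le\tau<t}\delta_\tau+2Lx_{t^*}$.

Each factor in (2) has the form $f(\theta_i)=(1-\theta_i)b+\theta_i/|\mathcal A_i|$. At time $\tau$, since $\tilde\epsilon_i\le1-\tilde\epsilon_i$,
$$|f(\epsilon_i)-f(\tilde\epsilon_i)|\le\delta_\tau\tilde\epsilon_i\big(b+1/|\mathcal A_i|\big)\le\delta_\tau f(\tilde\epsilon_i).$$
Thus $|P_\tau-Q_\tau|\le((1+\delta_\tau)^N-1)Q_\tau\le2^N\delta_\tau Q_\tau$ entrywise. Apply Lemma 3 from time $t^*$ to time $t$. By (5), the total variation of $\rho_\tau$ over this interval is at most $L(x_{t^*}-x_t)$, and $\|\rho_t-\pi^*\|\le Lx_t$. This proves the claim.

Adding the two claims and using (9) gives (3). In (3), let $t\to\infty$ and then $t^*\to\infty$. Assumption 2 yields $D(t)\to0$, and (P1) follows from Lemma 2. □

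## 6 Case studies

These examples justify the corrections and Remark 1. The proof of Theorem 1 does not use them.

### 6.1 Case 1: The constant in the exponential

Take one player with actions $\{0,1\}$, utility $u(a)=a$, no noise and no deviation. Let $\epsilon(t)=1/(2(t+1))$, which is the schedule HZCL recommend, shifted by one step. Then $H(t^*,t)\ge\ln\frac{t+1}{t^*+1}$. With $t^*=\lfloor\sqrt t\rfloor$, either (4) or (3) with $c=1$ would give $D(t)=O(t^{-1/2})$.

At a fixed exploration rate $x$, the state $(0,0)$ is left with probability $x/2$. It is entered only from $(1,0)$, also with probability $x/2$. These two states therefore have equal stationary mass, and $\pi^*(0,0)=0$ by Lemma 2. Consequently
$$D(t)\ge\Pr\{z(t)=(0,0)\}\ge\frac14\prod_{\tau=1}^{t}\Big(1-\frac1{4\tau}\Big)\ge c't^{-1/4}$$
for some $c'>0$. So $c$ cannot in general be taken to be $1$.

### 6.2 Case 2: Matching pennies

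Let $N\ge2$, with no noise. Players 1 and 2 have actions $\{0,1\}$ and utilities $u_1=\mathbf 1_{\{s_1=s_2\}}$ and $u_2=1-u_1$. Any other player has a single action.

Here $P^0$ is deterministic. Let $h(z)=1$ if it leads from $z$ to a *matched* diagonal state, meaning one with $s_1=s_2$, and let $h(z)=0$ otherwise. Then $P^0h=h$, so $P^\theta h-h=O(\|\theta\|_\infty)$. From a diagonal state, a lone switch by the losing player is kept, and a lone switch by the winner is undone. With $\mu=\pi^*h$, this gives
$$\pi^*(P^\theta h-h)=\tfrac12\big((1-\mu)\theta_1-\mu\theta_2\big)+O(\|\theta\|_\infty^2).\tag{10}$$

**The deviation term.** Put $y_t=\frac12(t+1)^{-1/(4N)}$ and $\epsilon_i(t)=y_t^2$. Let $e_1(t)=y_t^3$ for odd $t$, and let all other deviations vanish. Then $e_r(t)\le y_t^N$, and Assumption 2 holds.

We claim that $D(t)$ is not $o(y_t)$. Otherwise (10) would give
$$\pi(t+1)h-\pi(t)h=\tfrac12(1-2\mu)y_t^2+\tfrac12(1-\mu)e_1(t)+o(y_t^3).$$
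The left side has bounded partial sums. If $\mu\ne\frac12$, the first term on the right dominates, and its sum diverges. If $\mu=\frac12$, the partial sums on the right are $(\frac18+o(1))\sum_{\tau\le t}y_\tau^3$, which also diverges. This proves the claim.

Now take $t^*=2\lfloor t/4\rfloor$. Then $e_r(t^*)=0$, and $H$ and $\tilde H$ have order $\sqrt t$. The right side of (4) is $O(y_t^2)$, so (4) fails for every $N\ge2$. The right side of (3) would likewise be $o(y_t)$ if the maximum were replaced by the value at $t^*$, or if $1/N$ were replaced by any larger exponent.

**Exact maximizers.** Take instead $N=2$ and $\gamma_1>\gamma_2$. Divide the identity $\rho^x(P^{x\gamma}h-h)=0$ by $x$ and let $x\to0$. By (10), the unmatched diagonal states have limiting mass $1-\mu=\gamma_2/(\gamma_1+\gamma_2)>0$.

A tree with a diagonal root has resistance at least three. Equality holds exactly when it uses the loser's switch at the other three diagonal states and free steps elsewhere, since a winner's switch would close a cycle. Hence $\sigma_x\sim\gamma_1^2\gamma_2x^3/8$ at matched diagonal states, and $\sigma_x\sim\gamma_1\gamma_2^2x^3/8$ at unmatched ones. For small $x$ the unmatched states are not exact maximizers, although they retain positive mass. This proves Remark 1(i).

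### 6.3 Case 3: Stored noisy readings

Add noise uniform on $\{0,2\}$ to Case 1. Let $\beta_a$ be the probability that a trial of the other action, started from $(a,a)$, is eventually adopted when there is no further exploration.

In $\mathcal M$ we have $q(0,1)=3/4$ and $q(1,0)=1/4$, so $\beta_0=12/13$ and $\beta_1=4/13$. With stored readings, the player alternates as long as the readings strictly decrease. A trial from $(0,0)$ fails only on the readings $2,1,2$. A trial from $(1,1)$ succeeds only on $1,2$ or on $3,2,1,2$. So $\beta_0=7/8$ and $\beta_1=5/16$.

In either model, a successful trial starts from $(a,a)$ at time $t$ with probability $\Pr\{z(t)=(a,a)\}(\beta_a+o(1))\epsilon(t)/2$. Successful trials alternate in direction, and $\sum_t\epsilon(t)=\infty$. Any limit law $\pi$ must therefore satisfy $\beta_0\pi(0,0)=\beta_1\pi(1,1)$. The ratio $\beta_0/\beta_1$ is $3$ for $\mathcal M$ and $14/5$ for stored readings. The law of the latter process thus cannot converge to $\pi^*$, which proves Remark 1(ii).

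## 7 Conclusion

Convergence of the chain of Hu, Zhu, Chen and Liu follows from three facts: two copies can meet at resistance $N$ each, the stationary distribution is Lipschitz in the exploration level, and relative errors in the transition probabilities do not accumulate. The same facts give the rate (3), whose three corrections to the original bound are all necessary.

## References

Anily, S., Federgruen, A. (1987). Ergodicity in parametric nonstationary Markov chains: an application to simulated annealing methods. *Operations Research* 35, 867–874.

Benaïm, M., Bravo, M., Faure, M. (2026). On the occupation measure of evolution models with vanishing mutations. arXiv:2602.06829.

Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains I. *Theory of Probability and Its Applications* 1, 65–80.

Freidlin, M. I., Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.

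Hendrickx, J. M., Tsitsiklis, J. N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control* 58, 214–218.

Hu, Z., Zhu, M., Chen, P., Liu, P. (2016). On convergence rates of game theoretic reinforcement learning algorithms. arXiv:1612.04724. All our statements about this work refer to the arXiv text. We have not compared it with the journal version, *Automatica* 104 (2019), 90–101.

Lovász, L., Simonovits, M. (1990). The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *Proc. 31st FOCS*, 346–354.

Marden, J. R., Young, H. P., Arslan, G., Shamma, J. S. (2009). Payoff-based dynamics for multiplayer weakly acyclic games. *SIAM Journal on Control and Optimization* 48, 373–396.

Mitra, D., Romeo, F., Sangiovanni-Vincentelli, A. (1986). Convergence and finite-time behavior of simulated annealing. *Advances in Applied Probability* 18, 747–771.

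Morris, B., Peres, Y. (2005). Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields* 133, 245–266.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 109–120.

Pak, M. (2008). Stochastic stability and time-dependent mutations. *Games and Economic Behavior* 64, 650–665.

Robles, J. (1998). Evolution with changing mutation rates. *Journal of Economic Theory* 79, 207–223.

Saloff-Coste, L., Zúñiga, J. (2010). Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296.

Solan, E., Vieille, N. (2003). Perturbed Markov chains. *Journal of Applied Probability* 40, 107–122.

Young, H. P. (1993). The evolution of conventions. *Econometrica* 61, 57–84.

Zhu, M., Martínez, S. (2013). Distributed coverage games for energy-aware mobile sensor networks. *SIAM Journal on Control and Optimization* 51, 1–27.
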